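# Linear Convergence without Strict Complementary Slackness for Composite Minimax Problems and Second-Order Cone Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** It is shown that the maximum of $p$ functions $\|A_jx-b_j\|+\langle c_j,x\rangle+d_j$ can be minimized over a ball, to accuracy $\varepsilon$ relative to the size of the data, using $O(p^{5/2}\kappa\log^3(2p\kappa)\log(2p/\varepsilon))$ matrix–vector products in exact arithmetic. Here $\kappa$ is the ratio of known bounds on the positive eigenvalues of all partial sums of the matrices $A_j^TA_j$. The bound does not depend on the dimension and requires neither strict complementary slackness nor a constraint qualification. It extends to finding an $\varepsilon$-feasible, $\varepsilon$-optimal point of any second-order cone program with $p$ cones that has a solution in a known ball. For deterministic algorithms, the factor $\kappa\log(1/\varepsilon)$ is necessary at high accuracy, and some polynomial dependence on $p$ is unavoidable.

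## 1. Introduction

This paper deals with the composite minimax problem

$$\min_{\|x\|\le R}\psi(x),\qquad \psi(x)=\max_{1\le j\le p}f^j(x),\qquad f^j(x)=\|A_jx-b_j\|+\langle c_j,x\rangle+d_j, \tag{1}$$

when the $l_j\times n$ matrices $A_j$ are too large to factor. Norms are Euclidean. By a *product* we mean the computation of $A_jx$ and $A_j^Tv_j$ for all $j$, given vectors $x$ and $v_j$. We ask whether the error can be made to decrease linearly in the number of products, at a rate independent of the dimension, however degenerate the problem is.

In Ref. 1, the Pshenichnyi linearization method (Ref. 2) was shown to converge linearly on a maximum of functions $g^j(A_jx)$ with smooth, strongly convex $g^j$. If the $A_j$ have different null spaces, that theorem assumes strict complementary slackness. We show in Section 6 that it is false without this assumption.

Later results have similar hypotheses. Drusvyatskiy and Lewis derive the linear convergence of linearization methods from an error bound (Ref. 3). Degenerate quadratic and second-order cone systems in general satisfy only Hölder error bounds, whose exponent can be exponentially small in $p$ (Refs. 4 and 5). The recent linear convergence theorems for splitting methods on conic programs in Refs. 6 and 7 are local, and obtain their error bounds from strict complementarity.

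Global results are known in special cases. For linear programs, restarted primal-dual methods converge linearly (Ref. 8), and Ref. 9 gives a bound, polylogarithmic in the accuracy, whose condition number depends only on the constraint matrix. Comparable results hold for a strongly convex cost with linear equations (Ref. 10), or with a few smooth constraints satisfying Slater's condition (Ref. 11). Problem (1) is neither polyhedral nor strongly convex.

Interior-point methods solve every problem (1) in $O(\sqrt p\log(p/\varepsilon))$ Newton steps (Refs. 12 and 13). However, the Newton systems become arbitrarily ill-conditioned. When they are solved iteratively, as in Ref. 14, the standard bounds on the number of products grow with the dimension or as a power of $1/\varepsilon$. We know of no published dimension-free linear rate for general second-order cone programs.

In this paper, we show that a Newton step can be computed with a number of products that does not grow as the solution is approached. We assume only known bounds on the positive eigenvalues of the partial sums of the $A_j^TA_j$; such bounds exist for every problem. The iterate and a few other vectors are stored as sums of pieces, one for each scale in the barrier Hessian. These decompositions are carried from step to step and repaired at bounded cost.

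The construction uses several earlier ideas. The Hessian of the second-order cone barrier is well known to be a multiple of the identity plus a matrix of low rank (Ref. 15). Sorting weights into layers is due to Vavasis and Ye (Ref. 16), and was used in an iterative least-squares solver in Ref. 17. The operator in Lemma 3.3 is modeled on the multilevel preconditioners of Ref. 18.

Section 2 states a conceptual algorithm, and Sections 3 and 4 implement it. Section 5 applies it to (1) and to cone programs. Section 6 gives lower bounds. Arithmetic is exact throughout, and the constants in $O(\cdot)$ are absolute.

## 2. The Path-Following Algorithm

We work with the more general problem

$$\min\{\langle\gamma,s\rangle:\ \|A_jx-b_j\|\le s_j\ \ (j=0,\dots,q),\ \ Cx+Es\in\operatorname{cl}G\}, \tag{2}$$

where $q\ge1$, $A_0=I$, the set $G\subset\mathbb R^k$ is open and convex, and $C$ and $E$ are given explicitly.

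**Hypothesis 2.1:** (i) Numbers $0<m\le M$ are known such that, for every $J\subset\{1,\dots,q\}$, the positive eigenvalues of $\sum_{j\in J}A_j^TA_j$ lie in $[m,M]$.

(ii) The set $G$ has a self-concordant barrier $\Gamma$, with parameter $\nu_\Gamma$ and positive definite Hessian, whose first two derivatives can be evaluated.

We set $\kappa=M/m$ and rescale so that $M=1$. Let $Y=\mathbb R^n\times\mathbb R^{l_1}\times\dots\times\mathbb R^{l_q}$, with elements $y=(y_0,\dots,y_q)$, and let

$$L=\{(x,A_1x,\dots,A_qx):x\in\mathbb R^n\},\qquad \mathcal L=L\times\mathbb R^{q+1}.$$

For $w=(y,s)$, write $u_j=y_j-b_j$. The function

$$F(w)=\Gamma(Cy_0+Es)-\sum_{j=0}^q\log(s_j^2-\|u_j\|^2)$$

is a self-concordant barrier, with parameter $\nu=\nu_\Gamma+2(q+1)$, for the set $\mathcal D$ on which $Cy_0+Es\in G$ and $\|u_j\|<s_j$ for all $j$. The strictly feasible points of (2) form the set $\mathcal D\cap\mathcal L$. Our iterates lie in $\mathcal D$, but only near $\mathcal L$.

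Let $\|h\|_w^2=\langle h,F''(w)h\rangle$, with dual norm $\|\cdot\|_w^*$. Regarding $\gamma$ as a linear functional of $w$, define

$$\Delta(w,\eta)=\max\{\langle F'(w)+\eta\gamma,h\rangle: h\in\mathcal L,\ \|h\|_w\le1\}.$$

The following facts hold for all nondegenerate self-concordant barriers.

**Theorem 2.1:** (Ref. 12; Ref. 13, Sections 4.1 and 4.2) Let $w\in\mathcal D$.

(a) If $r=\|h\|_w<1$, then $w+h\in\mathcal D$ and

$$(1-r)\|\cdot\|_w\le\|\cdot\|_{w+h}\le\frac{\|\cdot\|_w}{1-r},\qquad \|F'(w+h)-F'(w)-F''(w)h\|_w^*\le\frac{r^2}{1-r}.$$

(b) $\|F'(w)\|_w^*\le\sqrt\nu$.

(c) If $w\in\mathcal L$ and $\Delta(w,\eta)\le1/10$, the cost at $w$ exceeds its infimum over $\mathcal D\cap\mathcal L$ by at most $2\nu/\eta$. ∎

**Algorithm 2.1:**

*Data:* $w_0\in\mathcal D\cap\mathcal L$ and $\eta_0>0$ with $\Delta(w_0,\eta_0)\le1/10$; $i=0$.

*Step 1:* Set $\eta_{i+1}=(1+1/(20\sqrt\nu))\eta_i$.

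*Step 2:* Find $w_{i+1}$ such that $\|w_{i+1}-w_i-h_i\|_{w_i}\le1/100$, where

$$h_i=\arg\min\{\langle F'(w_i)+\eta_{i+1}\gamma,h\rangle+\tfrac12\|h\|_{w_i}^2:\ w_i+h\in\mathcal L\}. \tag{3}$$

*Step 3:* Increase $i$ by one and go to Step 1.

**Lemma 2.1:** For all $i$, $w_i\in\mathcal D$, $\|h_i\|_{w_i}\le0.16$ and $\|w_{i+1}-w_i\|_{w_i}\le0.17$. The point $w_i+h_i$ is strictly feasible, and its cost is within $2\nu/\eta_{i+1}$ of the infimum.

*Proof:* We show by induction that $\Delta(w_i,\eta_i)\le0.1$ and that the $w_i$-distance from $w_i$ to $\mathcal L$ is at most $0.02$.

With $\mu=1/(20\sqrt\nu)$, Theorem 2.1(b) gives $\Delta(w_i,\eta_{i+1})\le0.1(1+\mu)+\mu\sqrt\nu\le0.155$. The step $h_i$ is the $w_i$-orthogonal sum of the shortest step to $\mathcal L$ and a vector in $\mathcal L$ of length $\Delta(w_i,\eta_{i+1})$. This gives the two bounds on the steps.

The functional $F'(w_i)+\eta_{i+1}\gamma+F''(w_i)h_i$ vanishes on $\mathcal L$. Hence Theorem 2.1(a) yields

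$$\Delta(w_{i+1},\eta_{i+1})\le(0.01+0.17^2/0.83)/0.83<0.1,$$

and the new distance to $\mathcal L$ is at most $0.01/0.83<0.02$. The same estimates apply to $w_i+h_i$, so the last assertion follows from Theorem 2.1(c). ∎

## 3. Graded Representations

Step 2 requires projections onto $L$ in norms whose block weights are of very different sizes. Define

$$By=(A_jy_0-y_j)_{j\ge1},\qquad B_*v=v_0+\sum_{j\ge1}A_j^Tv_j,\qquad\chi=3\sqrt\kappa .$$

Then $L=\ker B$, $L^\perp=\ker B_*$, and both operators have norm at most $\sqrt2$. A vector is *supported on* $I\subset\{0,\dots,q\}$ if its other blocks vanish.

**Lemma 3.1:** For every $I$, the positive singular values of the restrictions of $B$ and $B_*$ to vectors supported on $I$ are at least $1/\chi$.

*Proof:* If $0\notin I$, the restriction of $B$ is an isometry, and the claim for $B_*$ follows from Hypothesis 2.1(i).

Suppose that $0\in I$. Under $B_*$, any $r$ has the preimage $(r,0,\dots,0)$, of the same norm. Now let $r$ be in the range of the restriction of $B$. The equations $A_jx=r_j$, $j\notin I$, are then consistent, so they have a solution with $\|x\|\le\sqrt\kappa\|r\|$. Setting $y_0=x$ and $y_j=A_jx-r_j$ gives a preimage of $r$ supported on $I$, of norm at most $\chi\|r\|$. ∎

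Fix positive *scales* $\sigma_0,\dots,\sigma_q$. Let $D$ multiply block $j$ by $\sigma_j$, and put $\|y\|_\sigma=\|D^{-1}y\|$. Let $\Pi$ be the orthogonal projection onto $D^{-1}L$, so that $\Pi^\perp=I-\Pi$ projects onto $DL^\perp$.

Let $I_j=\{i:\sigma_i\ge\sigma_j\}$. A *representation* of $y\in Y$ is a list $\mathbf y=(y^0,\dots,y^q)$ of vectors of $Y$ such that $y^j$ is supported on $I_j$ and $\sum_jy^j=y$. Its *defect* is the seminorm

$$|\mathbf y|=\sum_j\|By^j\|/\sigma_j .$$

*Dual representations* are defined in the same way, with $B_*$, $L^\perp$ and $1/\sigma_j$ in place of $B$, $L$ and $\sigma_j$. We denote by $P_j$ the orthogonal projection onto the vectors supported on $I_j$, and by $N_j$ the orthogonal projection onto the vectors of $L$ supported on $I_j$.

**Lemma 3.2:** (a) The *trivial* representation, in which $y^j$ consists of block $j$ of $y$, has defect at most $2\sqrt q\,\|y\|_\sigma$.

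(b) The vector $\hat{\mathbf y}=\sum_jN_jy^j$ lies in $L$, and $\|y-\hat{\mathbf y}\|_\sigma\le\chi|\mathbf y|$.

(c) If $\sigma_j'\ge\sigma_j/2$ for all $j$, a representation for $\sigma$ can be converted, linearly and without products, into one for $\sigma'$ with at most twice the defect.

(d) For a dual representation $\mathbf v$ of $v$, put $[\mathbf v,\mathbf y]=\sum_{\sigma_i\ge\sigma_j}\langle B_*v^i,y_0^j\rangle$. Then

$$\big|\langle v,\hat{\mathbf y}\rangle-[\mathbf v,\mathbf y]\big|\le\chi|\mathbf v||\mathbf y|.$$

Parts (a)–(c) also hold for dual representations.

*Proof:* (a) Use $\|B\|\le\sqrt2$ and the Schwarz inequality.

(b) By Lemma 3.1, $\|y^j-N_jy^j\|\le\chi\|By^j\|$. This vector is supported on blocks whose scales are at least $\sigma_j$.

(c) Reassign $y^j$ to an index $j'\in I_j$ at which $\sigma'$ is least, adding pieces that receive the same index. Then $I_j\subset I'_{j'}$ and $\sigma'_{j'}\ge\sigma_j/2$.

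(d) If $\sigma_i<\sigma_j$, then $v^i$ and $N_jy^j$ have disjoint supports. Otherwise, since $N_jy^j\in L$, we have $\langle v^i,N_jy^j\rangle=\langle B_*v^i,(N_jy^j)_0\rangle$. This differs from $\langle B_*v^i,y^j_0\rangle$ by at most

$$\chi\|B_*v^i\|\|By^j\|\le\chi\,(\sigma_i\|B_*v^i\|)(\|By^j\|/\sigma_j).$$

Sum over $i$ and $j$. ∎

The error in (d) depends only on the defects, although $v$ and $y$ may be enormous in the scaled norms.

List the scales in increasing order, and let $\omega_j\ge0$ be $\sigma_j^2$ minus the square of the preceding scale (minus zero for the first). Then $\sum_j\omega_jP_j=D^2$. Define

$$T=D^{-1}\mathcal ND^{-1},\qquad \mathcal N=\sum_j\omega_jN_j,$$

and let $T_*=D\mathcal N_*D$ be the dual counterpart.

**Lemma 3.3:** The eigenvalues of $T+T_*$ lie in $[1/(3\chi^2),1]$, whatever the scales.

*Proof:* Since $0\preceq N_j\preceq P_j$, we have $0\preceq T\preceq I$. Let $N(t)$ project onto the vectors of $L$ supported on $\{i:\sigma_i^2\ge t\}$. These projections are nested, and $\mathcal N=\int_0^\infty N(t)\,dt$. Diagonalizing them simultaneously shows that $\mathcal N$ has range $L$ and that its inverse on $L$ is

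$$\mathcal N^+=\int_0^\infty(I-N(t))\,t^{-2}dt.$$

For $y\in L$, let $y_{<t}$ be its part on the blocks with $\sigma_i^2<t$. Since $B(y-y_{<t})=-By_{<t}$, Lemma 3.1 gives $\|y-N(t)y\|^2\le(1+2\chi^2)\|y_{<t}\|^2$. Integrating, we obtain $\langle y,\mathcal N^+y\rangle\le3\chi^2\|y\|_\sigma^2$.

If $Tz=\mu z$ with $\mu>0$ and $z\ne0$, then $y=Dz$ lies in $L$ and $\mu\langle y,\mathcal N^+y\rangle=\|y\|_\sigma^2$. Thus $\mu\ge1/(3\chi^2)$. The same argument applies to $T_*$, and the ranges $D^{-1}L$ and $DL^\perp$ of the two operators are orthogonal complements. ∎

**Lemma 3.4:** Let $0<\delta\le1$. There is a linear map, computable with $O(q\kappa\log^2(q\chi)\log(\chi/\delta))$ products, which takes a representation $\mathbf a$ of $a$ to a representation $\mathbf a'$ of a vector $a'$ such that

$$|\mathbf a'|\le\delta|\mathbf a|,\qquad\|D^{-1}a'-\Pi D^{-1}a\|\le\delta|\mathbf a|.$$

Likewise, a dual representation $\mathbf v$ of $v$ can be taken to $\mathbf v'$ with $|\mathbf v'|\le\delta|\mathbf v|$ and $\|Dv'-\Pi^\perp Dv\|\le\delta|\mathbf v|$.

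*Proof:* Let $\zeta=1/(300q\chi^3)$. Let $\pi$ be a Chebyshev polynomial of degree $O(\chi\log(1/\zeta))$ with $\pi(0)=1$ and $|\pi|\le\zeta$ on $[1/(6\chi^2),2]$. By Lemma 3.1, the symmetric operators $\tilde N_j=\pi(P_jB^TBP_j)P_j$ satisfy

$$-\zeta P_j\preceq\tilde N_j-N_j\preceq\zeta P_j,\qquad\|B\tilde N_jy\|\le\zeta\|BP_jy\|. \tag{4}$$

Define $\tilde N_{*j}$ dually, and let $H$ be $T+T_*$ with these operators in place of the projections. Then $\|H-T-T_*\|\le2\zeta$, so the spectrum of $H$ lies in $[1/(6\chi^2),2]$.

We maintain a representation $\mathbf a'$ and a dual representation $\mathbf a''$ with $a=a'+D^2a''$, starting from $\mathbf a'=\mathbf a$ and $\mathbf a''=0$. Let $\rho=|\mathbf a'|+|\mathbf a''|$. A round consists of three operations.

First, apply $\tilde N_j$ to piece $j$ of $\mathbf a'$ and $\tilde N_{*j}$ to piece $j$ of $\mathbf a''$. The total defect falls to at most $\zeta\rho$. By (4) and the proof of Lemma 3.2(b), the resulting discrepancy $e=a-a'-D^2a''$ satisfies $\|e\|_\sigma\le2\chi\rho$.

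Second, compute $z=H^{-1}(I-\pi(H))D^{-1}e$, which involves only a polynomial in $H$. Then $\|Hz-D^{-1}e\|\le\zeta\|e\|_\sigma$ and $\|z\|\le12\chi^2\|e\|_\sigma$. Add $(\omega_j\tilde N_jD^{-1}z)_j$ to $\mathbf a'$ and $(\omega_{*j}\tilde N_{*j}Dz)_j$ to $\mathbf a''$. By (4) and $\omega_j\le\sigma_j^2$, the first list has defect at most $\sqrt2(q+1)\zeta\|z\|\le3q\zeta\|z\|$, and so does the second.

Third, add to $\mathbf a'$ the trivial representation of the remaining discrepancy $e-DHz$. This restores $a=a'+D^2a''$.

The new total defect is at most

$$\zeta\rho+(72q\chi^2+2\sqrt q)\,\zeta\cdot2\chi\rho\le\rho/2.$$

A round takes $O(q\chi^2\log^2(1/\zeta))$ products. Finally,

$$\Pi D^{-1}a-D^{-1}a'=\Pi Da''-\Pi^\perp D^{-1}a',$$

which has norm at most $\chi(|\mathbf a'|+|\mathbf a''|)$ by Lemma 3.2(b). Hence $\lceil\log_2(\chi/\delta)\rceil$ rounds suffice. The dual statement follows by symmetry. ∎

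**Lemma 3.5:** In the notation of Lemma 3.4,

$$\big|\langle Dv,\Pi D^{-1}a\rangle-[\mathbf v',\mathbf a']-\langle v-v',a'\rangle\big|\le3\chi^2\delta|\mathbf v||\mathbf a|.$$

*Proof:* Let $\bar a=D\Pi D^{-1}a$, and let $\hat a\in L$ be the vector obtained from $\mathbf a'$ by Lemma 3.2(b). The quantity to be estimated equals

$$\langle v,\bar a-\hat a\rangle+\big(\langle v',\hat a\rangle-[\mathbf v',\mathbf a']\big)+\langle v-v',\hat a-a'\rangle .$$

We have $\bar a-\hat a\in L$ and $\|\Pi Dv\|\le\chi|\mathbf v|$. The three terms are therefore bounded by $|\mathbf v||\mathbf a|$ times $\chi(1+\chi)\delta$, $\chi\delta^2$ and $(\chi+\delta)\chi\delta$, respectively. Now use $\chi\ge3$. ∎

## 4. Linear Convergence Using Only Products

At $w=(y,s)\in\mathcal D$ we take the scales $\sigma_j^2=(s_j^2-\|u_j\|^2)/2$. Write a direction as $h=(g,s\circ\tau)$, where $g\in Y$ and $\circ$ is the componentwise product. Differentiating $-\log s_j-\log(s_j-\|u_j\|^2/s_j)$ twice shows that cone $j$ contributes

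$$\frac{\|g_j-\tau_ju_j\|^2}{\sigma_j^2}+\tau_j^2+\left(\frac{(s_j^2+\|u_j\|^2)\tau_j-2\langle u_j,g_j\rangle}{2\sigma_j^2}\right)^2$$

to $\|h\|_w^2$. Let $S^TS$ be the Cholesky factorization of $\Gamma''(Cy_0+Es)$. Define linear maps $U:\mathbb R\times\mathbb R^{q+1}\to Y$ and $V:\mathbb R^{q+1}\times\mathbb R^k\to Y$ by

$$U(\rho,\tau)=\rho y+(\tau_ju_j)_j,\qquad V(\lambda^1,\lambda^2)=-(\lambda_j^1u_j/\sigma_j^2)_j+(C^TS^T\lambda^2,0,\dots,0).$$

Then, for an explicit $(q+1+k)\times(q+1)$ matrix $Q$,

$$\|h\|_w=\|\Phi h\|,\qquad \Phi h=\big(D^{-1}(g-U(0,\tau)),\ \tau,\ V^Tg+Q\tau\big). \tag{5}$$

In the coordinates given by the first two components of $\Phi$, the Hessian is the identity plus a matrix of rank at most $q+1+k$. Systems with the matrix $F''(w)$ can therefore be solved without products.

The map $U$ contains the directions in which the local norm can be much smaller than $\|\cdot\|_\sigma$, and $V$ contains those in which it can be much larger. We keep representations of both. Put

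$$X=\Pi^\perp D^{-1}U,\quad W=\Pi DV,\quad\|\xi\|_U^2=\|\xi\|^2+\|X\xi\|^2,\quad\|\lambda\|_V^2=\|\lambda\|^2+\|W\lambda\|^2 .$$

An *$\alpha$-system* at $w$ consists of representations of $U\xi$ and dual representations of $V\lambda$, depending linearly on $\xi$ and $\lambda$, with defects at most $\alpha\|\xi\|_U$ and $\alpha\|\lambda\|_V$. It is stored by its values on the coordinate vectors. Because the map in Lemma 3.4 is linear, $O(q+k)$ applications evaluate it on the whole system. Define

$$\Omega=q(q+k)\,\kappa\log^3(\kappa\nu).$$

**Lemma 4.1:** With $O(\Omega)$ products, an $\alpha$-system can be replaced by a $(2\sqrt q+\alpha/2)$-system.

*Proof:* Apply Lemma 3.4 to $a=U\xi$ with $\delta=1/(8\sqrt q)$, and add to $\mathbf a'$ the trivial representation of $a-a'$. Since $\|a-a'\|_\sigma\le(1+\delta\alpha)\|\xi\|_U$, the defect is at most

$$\big(\delta\alpha+2\sqrt q(1+\delta\alpha)\big)\|\xi\|_U\le(2\sqrt q+\alpha/2)\|\xi\|_U.$$

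Treat $V$ in the same way. ∎

**Lemma 4.2:** If $\|w'-w\|_w\le1/5$, an $\alpha$-system at $w$ yields a $(10\alpha+4\sqrt q)$-system at $w'$, without products.

*Proof:* Primes refer to $w'$. Write $w'-w=(g,s\circ\tau)$ and $e=g-U(0,\tau)$. By (5), $\|e\|_\sigma\le1/5$ and $\|\tau\|\le1/5$. Moreover,

$$y'=y+U(0,\tau)+e,\qquad u_j'=(1+\tau_j)u_j+e_j. \tag{6}$$

Each cone barrier has parameter 2. By Theorem 2.1(a) and (b), it changes between $w$ and $w'$ by at most $\sqrt2\log(5/4)<\log2$. Hence $(\sigma_j'/\sigma_j)^2\in[1/2,2]$.

By (6), $U'=UZ+\Xi$, where

$$Z(\rho,t)=(\rho,\ \rho\tau+t+\tau\circ t),\qquad \Xi(\rho,t)=((\rho+t_j)e_j)_j .$$

Similarly, $V'=VZ_*+\Xi_*$, where

$$Z_*=\operatorname{diag}\big((1+\tau_j)(\sigma_j/\sigma_j')^2\big)\oplus(S'S^{-1})^T,\qquad\Xi_*\lambda=-\big(\lambda_j^1e_j/(\sigma_j')^2\big)_j .$$

Theorem 2.1(a), applied to $\Gamma$, gives $\|S'S^{-1}\|\le5/4$. Thus $\|Z\|,\|Z_*\|\le3$ and $\|D^{-1}\Xi\|,\|D\Xi_*\|\le1$.

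Represent $U'\xi$ by adding the trivial representation of $\Xi\xi$ to the given representation of $UZ\xi$, and then apply Lemma 3.2(c). Since $\|XZ\xi\|$ is the $\sigma$-distance from $U'\xi-\Xi\xi$ to $L$,

$$\|Z\xi\|_U\le3\|\xi\|+\|\xi\|+2\|X'\xi\|\le5\|\xi\|_{U'} .$$

The new defect is therefore at most $2(5\alpha+2\sqrt q)\|\xi\|_{U'}$. The argument for $V'$ is identical. ∎

**Lemma 4.3:** Let $h$ be the step (3) at $w$ for a parameter $\eta$, and suppose that $\|h\|_w\le1$. Given a $6\sqrt q$-system at $w$ and $0<\epsilon\le1/100$, a vector $\tilde h$ with $\|\tilde h-h\|_w\le\epsilon$ can be computed with $O(\Omega\log(1/\epsilon))$ products.

*Proof:* We reduce (3) to a small linear system and show that the system tolerates the errors of Section 3.

Let $(a,a_1,a_2)=-\Phi F''(w)^{-1}F'(w)$. This vector has norm at most $\sqrt\nu$. The step $h=(g,s\circ\tau)$ minimizes

$$\tfrac12\|\Phi h-(a,a_1,a_2)\|^2+\eta\langle\gamma\circ s,\tau\rangle$$

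subject to $y+g\in L$. Write $\Phi h=(r+a,\tau,\lambda+a_2)$ and $\xi=(1,\tau)$.

Since $D^{-1}(y+g)=r+a+D^{-1}U\xi$, feasibility means that $\Pi^\perp(r+a)=-X\xi$. Stationarity with respect to changes of $g$ in $L$ means that $\Pi r=-W\lambda$. Therefore

$$r+a=\Pi a-X\xi-W\lambda,\qquad D^{-1}(y+g)=\Pi(D^{-1}U\xi+a)-W\lambda. \tag{7}$$

Let $\beta(\lambda,\xi)=\langle DV\lambda,\Pi D^{-1}U\xi\rangle$, and take any $\xi'=(0,\tau')$ and $\lambda'$. Stationarity along the feasible direction $(D\Pi D^{-1}U\xi',\,s\circ\tau')$ gives

$$\langle X\xi+a,X\xi'\rangle+\beta(\lambda,\xi')+\langle\tau-a_1+\eta\gamma\circ s+Q^T\lambda,\tau'\rangle=0. \tag{8}$$

The identity $\lambda+a_2=V^Tg+Q\tau$, together with (7), gives

$$\langle W\lambda-a,W\lambda'\rangle-\beta(\lambda',\xi)+\langle\lambda+a_2+V^Ty-Q\tau,\lambda'\rangle=0. \tag{9}$$

Write $z=(\xi,\lambda)$, $z'=(\xi',\lambda')$ and $\|z\|_\bullet^2=\|\xi\|_U^2+\|\lambda\|_V^2$. Let $\mathcal E(z;z')$ be the sum of the left sides of (8) and (9). The terms in $\beta$ and $Q$ are skew-symmetric, so

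$$\mathcal E(z+z';z')-\mathcal E(z;z')=\|z'\|_\bullet^2. \tag{10}$$

At the solution, $\|\xi\|\le\sqrt2$ and $\|(r,\lambda)\|\le\sqrt\nu+1$. By (7), the orthogonal sum $X\xi+W\lambda$ equals $-r-\Pi^\perp a$. Since $\nu\ge4$, it follows that $\|z\|_\bullet\le4\sqrt\nu$.

Let $\delta=\epsilon/(100\sqrt\nu)$. Apply Lemmas 3.4 and 3.5, with accuracy $\delta/(108q\chi^2)$, to the given system and to the trivial representation of $Da$. This takes $O(\Omega\log(1/\epsilon))$ products. It yields explicit linear maps $\tilde X,\tilde W$, a bilinear form $\tilde\beta$ and a vector $\tilde a$ such that, for all arguments,

$$\|(\tilde X-X)\xi\|\le\delta\|\xi\|_U,\qquad\|(\tilde W-W)\lambda\|\le\delta\|\lambda\|_V,$$

$$|(\tilde\beta-\beta)(\lambda,\xi)|\le\delta\|\lambda\|_V\|\xi\|_U,\qquad\|\tilde a-\Pi a\|\le\delta\sqrt\nu.$$

Let $\tilde{\mathcal E}$ be $\mathcal E$ with these approximations substituted. The bilinear part changes by at most $4\delta\|z\|_\bullet\|z'\|_\bullet$, and the terms in $a$ change by at most $2\delta\sqrt\nu\|z'\|_\bullet$. By (10), $\tilde{\mathcal E}$ is strongly monotone with modulus $1/2$. Hence the explicit square system $\tilde{\mathcal E}(\tilde z;\cdot)=0$ has a unique solution $\tilde z=(\tilde\xi,\tilde\lambda)$ with $\tilde\xi=(1,\tilde\tau)$, and

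$$\tfrac12\|\tilde z-z\|_\bullet^2\le(\mathcal E-\tilde{\mathcal E})(z;\tilde z-z)\le18\delta\sqrt\nu\,\|\tilde z-z\|_\bullet .$$

Thus $\|\tilde z-z\|_\bullet\le36\delta\sqrt\nu$ and $\|\tilde z\|_\bullet\le5\sqrt\nu$. By (7), the vector

$$\big(\tilde a-\tilde X\tilde\xi-\tilde W\tilde\lambda,\ \tilde\tau,\ \tilde\lambda+a_2\big)$$

is within $(1+41\sqrt2+36)\delta\sqrt\nu\le\epsilon$ of $\Phi h$. Let $\Phi\tilde h$ be its orthogonal projection onto the range of $\Phi$. Computing $\tilde h$ takes one solve with $F''(w)$, and $\|\tilde h-h\|_w\le\epsilon$ by (5). ∎

**Theorem 4.1:** Suppose that Hypothesis 2.1 holds, that $w_0$ and $\eta_0$ are as in Algorithm 2.1, and that $\theta\ge2$ bounds $\|D^{-1}U\|$ and $\|DV\|$ at $w_0$. For $i\ge1$ and $0<\epsilon\le1/100$, the first $i$ iterations can be carried out with

$$O\big(\Omega\,(i+\log(\theta/\epsilon))\big)$$

products, in such a way that $w_i$ is within $\epsilon$, in the norm $\|\cdot\|_{w_{i-1}}$, of a strictly feasible point whose cost exceeds the infimum by at most

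$$\frac{2\nu}{\eta_0}\Big(1+\frac1{20\sqrt\nu}\Big)^{-i}.$$

*Proof:* The trivial representations form a $2\sqrt q\,\theta$-system at $w_0$. After $O(\log\theta)$ applications of Lemma 4.1, we have a $6\sqrt q$-system.

At each iteration, Lemma 4.3 performs Step 2. By Lemmas 2.1 and 4.2, we then have a $64\sqrt q$-system at the new point, and five applications of Lemma 4.1 restore the constant $6\sqrt q$. In the last iteration, use accuracy $\epsilon$ in Lemma 4.3. The conclusion follows from Lemma 2.1. ∎

The method stores $O(q(q+k))$ vectors of $Y$ and some matrices of order $O(q+k)$. Apart from evaluating $\Gamma'$ and $\Gamma''$, its other work per product is at most $\dim Y$ times a polynomial in $q+k$.

## 5. Linear Convergence on Composite Minimax Problems

We return to (1), and allow the maximum to include one more function,

$$f^0(x)=\min\{t:\ te_0-C_0x-d_0\in K\}.$$

Here $K\subset\mathbb R^{k_0}$ is a closed, pointed, convex cone, $e_0\in\operatorname{int}K$, and $C_0$ is given explicitly. We suppose that $K$ has a logarithmically homogeneous self-concordant barrier $\Gamma_0$, with parameter $\nu_0$, whose first two derivatives can be evaluated. For example, $f^0$ may be the largest eigenvalue of a small matrix depending affinely on $x$. If $f^0$ is absent, put $k_0=\nu_0=0$.

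We use two standard properties of such barriers (Ref. 12). For $z\in\operatorname{int}K$ and $z'\in K$,

$$-\langle\Gamma_0'(z),z\rangle=\nu_0,\qquad\|z'\|_z\le-\langle\Gamma_0'(z),z'\rangle. \tag{11}$$

Let $\Theta>0$ be a known bound on the size of the data, in the sense that

$$R\|A_j\|+\|b_j\|+R\|c_j\|+|d_j|\le\Theta\quad(1\le j\le p),\qquad\Theta e_0\pm(C_0x+d_0)\in K\quad(\|x\|\le R). \tag{12}$$

Then $\Theta e_0\pm C_0x\in K$ for $\|x\|\le R$, the function $\psi$ has Lipschitz constant $\Theta/R$, and $|\psi|\le\Theta$ on the ball. Let $\hat\psi$ be the minimum of $\psi$ over the ball.

**Theorem 5.1:** Suppose that $A_1,\dots,A_p$ satisfy Hypothesis 2.1(i) and that (12) holds. Let $\nu=3p+5+\nu_0$ and $0<\varepsilon\le\Theta$. A point $x$ with $\|x\|\le R$ and $\psi(x)\le\hat\psi+\varepsilon$ can be computed deterministically with

$$O\big(p(p+k_0)\sqrt\nu\;\kappa\log^3(\kappa\nu)\,\log(\nu\Theta/\varepsilon)\big) \tag{13}$$

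products. For problem (1), this is $O(p^{5/2}\kappa\log^3(2p\kappa)\log(2p\Theta/\varepsilon))$.

*Proof:* Rescale $x$ and $R$ so that $M=1$; this preserves (12). In (2), take $q=p+1$, $A_q=0$, $b_0=0$, $b_q=0$, and the cost $s_q$. Define $G$ by requiring the slack vector

$$z=\Big(R-s_0,\ \ (s_q-\Theta-s_j-\langle c_j,x\rangle-d_j)_{j=1}^p,\ \ (s_q-\Theta)e_0-C_0x-d_0\Big)$$

to lie in the interior of $\mathbb R_+^{p+1}\times K$. Let $\Gamma$ be the logarithmic barrier plus $\Gamma_0$. The total parameter is $\nu$. A pair $(x,s_q)$ extends to a strictly feasible point exactly when $\|x\|<R$ and $s_q>\psi(x)+\Theta$.

Let $t=100\nu\Theta$. We start from

$$y=0,\quad s_0=2R/3,\quad s_1=\dots=s_p=2t/3,\quad s_q=t,\quad\eta_0=(3p+2+\nu_0)/t.$$

To check that this point is admissible, regard the barrier as a function of $(u,s,z)$. Compare the starting point with the reference point that has the same $s$, with $u=0$ and $z=(R/3,t/3,\dots,t/3,te_0)$. By (11) and (12), their distance in the local norm at the reference point is at most $(7\sqrt p+2\nu_0)\Theta/t\le0.03$.

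Consider a direction in $\mathcal L$ of $w_0$-norm at most one. Its $x$-component $g_0$ has norm at most $\sigma_0\le R$, because $u_0=0$. Differentiate the barrier plus $\eta_0s_q$ along this direction at the reference point. The derivative with respect to $u$ is zero. The contributions of the $s$-component, including those through $z$, cancel by the choice of $s$ and $\eta_0$. There remains the change in $z$ caused by $g_0$. By (11) and (12), both its contribution and its local norm are at most $(3p+\nu_0)\Theta/t\le0.01$.

Theorem 2.1(a) now gives $\Delta(w_0,\eta_0)\le0.01+0.03/0.97^2<1/10$. The same estimate gives $\sigma_0\|SC\|\le1$, and $\|b_j\|\le\sigma_j$ for all $j$. Thus we may take $\theta=2$.

Apply Theorem 4.1 with $\epsilon=\varepsilon/(100\Theta)$ and with $i=O(\sqrt\nu\log(\nu\Theta/\varepsilon))$ so large that the cost gap is at most $\varepsilon/2$. By (5), a direction of local norm $\epsilon$ has an $x$-component of norm at most $2s_0\epsilon\le2R\epsilon$. The block $y_0$ of $w_i$ is therefore within $2R\epsilon$ of a point of the ball at which $\psi\le\hat\psi+\varepsilon/2$. Its projection onto the ball is the required $x$. ∎

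**Corollary 5.1:** Under the assumptions of Theorem 5.1, suppose that $R\|c\|\le\Theta$ and that the cone program

$$\min\{\langle c,x\rangle:\ f^j(x)\le0\ \text{for all }j,\ \ \|x\|\le R\}$$

is feasible, with value $\hat v$. A point $x$ of the ball with $\langle c,x\rangle\le\hat v+\varepsilon$ and $f^j(x)\le\varepsilon$ for all $j$ can be computed with the number of products in (13).

*Proof:* Let $\mu=\varepsilon/(3\Theta)$, and add the affine function $\mu(\langle c,x\rangle+\Theta)$ to the maximum. Its matrix is zero, so $\kappa$ is unchanged. The new minimax value is at most $\mu(\hat v+\Theta)\le2\mu\Theta$. Apply Theorem 5.1 with accuracy $\mu\varepsilon$. The resulting point satisfies $\langle c,x\rangle\le\hat v+\varepsilon$ and $f^j(x)\le\mu(2\Theta+\varepsilon)\le\varepsilon$. ∎

The program need not have a strictly feasible point or Lagrange multipliers. A system of equations $Ax=b$ of any size counts as the single constraint $\|Ax-b\|\le0$. Cones of small dimension may be placed in $K$, where they do not affect $\kappa$.

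## 6. Limits on the Rate of Convergence

We first show that strict complementary slackness cannot be removed from Theorem 5.1 of Ref. 1. With unit weights, the Pshenichnyi algorithm minimizes $\psi$ exactly along the direction

$$\arg\min_h\max_j\{f^j(x)+\langle\nabla f^j(x),h\rangle+\tfrac12\|h\|^2\}.$$

**Proposition 6.1:** On $\mathbb R^2$, let $\psi=\max\{f^1,f^2\}$, where $f^1(u,v)=u^2/2$ and $f^2(u,v)=(u^2+v^2)/2-u$. These are strongly convex functions of $u$ and of $(u,v)$, respectively, and $\min\psi=0$. From $(1/50,1/5)$, the Pshenichnyi algorithm generates points with

$$\psi(x_i)\ge\frac1{32(25+4i)^2}.$$

*Proof:* See the Appendix. ∎

The next result applies to every deterministic algorithm that is given all the data of (1) except the matrices, performs $N$ products, and returns a point $x$. The example in (a) adapts the constructions of Refs. 19 and 10. The adversary argument is that of Ref. 20.

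**Theorem 6.1:** Fix such an algorithm and $N\ge1$.

(a) For every $\kappa\ge16$, there is a problem (1) with $p=2$ and $M/m=\kappa$ on which

$$\psi(x)-\hat\psi\ge\tfrac1{15}\Theta\,\kappa^{-5/2}e^{-64N/\kappa}.$$

(b) There is a problem (1) with $p=4N+5$ and $M/m\le3$ on which $\psi(x)-\hat\psi\ge\Theta/(6p^{3/2})$.

*Proof:* See the Appendix. ∎

By (a), at least $(\kappa/128)\log(\Theta/\varepsilon)$ products are needed when $\varepsilon\le\Theta\kappa^{-7}$. For fixed $p\ge2$ and such $\varepsilon$, Theorem 5.1 is therefore optimal up to the factor $\log^3\kappa$. By (b), the coefficient of the logarithm in any dimension-free bound must grow at least as fast as $p/\log p$. In particular, no bound of this kind holds uniformly over semi-infinite problems.

## 7. Conclusion

Strict complementary slackness cannot be dropped from the linear convergence theorem for the Pshenichnyi algorithm on composite problems. Nevertheless, every problem (1), and every second-order cone program with a solution in a known ball, can be solved by matrix–vector products at a global linear rate. The rate depends only on the number of cones and on $\kappa$. The vectors $b_j$ and $c_j$ and the constants $d_j$, whose position decides whether the problem is degenerate, enter only through the logarithm of their size.

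The result is useful when the cones are few and large, and $\kappa$, which involves all subsets of the matrices, is moderate. We have not determined the best exponent of $p$ or analyzed rounding errors. General smooth functions $g^j$ given only by an oracle, as allowed in Ref. 1, are not covered.

## 8. Appendix

**Proof of Proposition 6.1:** Put $e=f^2-f^1=v^2/2-u$, $\mu=v^2/(2+2v^2)$ and $a=\mu^2v^2$. The two linearizations agree at

$$h=-(1-\mu)\nabla f^1-\mu\nabla f^2=-(u-\mu,\ \mu v),$$

and $0\le\mu\le1$, so $h$ is the search direction.

Suppose that $0<v\le1/5$ and $0\le e\le2a$, as is true initially. The function $f^2$ is minimized along $h$ at the step $1+t$, where $t=(1-\mu)e/\|h\|^2$. Since $\|h\|^2\ge a$, we have $0\le t\le e/a\le2$. At this step, $e$ becomes $e_+=a(1+t)^2/2-te$, and

$$0\le a(1-t)^2/2\le e_+\le a\big((1+t)^2/2-t^2\big)\le a .$$

Thus $\psi=f^2$ there. Since $\psi\ge f^2$ everywhere, $1+t$ is the unique exact step.

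It follows that $1-3v^2/2\le v_+/v\le1$. Hence $a_+/a\ge(1-3v^2/2)^6\ge1/2$, so $e_+\le2a_+$ and the induction continues. Also $v_+^{-2}\le v^{-2}/(1-3v^2)\le v^{-2}+4$, so $v_i^2\ge1/(25+4i)$.

Finally, $\psi\ge v^4/32$: use $f^1$ if $u\ge v^2/4$, and $f^2$ otherwise. ∎

**Proof of Theorem 6.1:** Given matrices $\hat A_j$ and vectors $\hat b_j$, form the graph whose vertices are the variables and the rows, with an edge for each nonzero entry. Let $S_i$ be the set of vertices within distance $i$ of a row where some $\hat b_j$ is nonzero.

Embed each space isometrically in a space with $N+1$ more dimensions, by maps $O$ and $O_j$, and set $A_j=O_j\hat A_jO^T$ and $b_j=O_j\hat b_j$. The columns of these maps are chosen adaptively, always orthonormal. Those indexed by $S_0$ are fixed first. After query $i$ is posed, those indexed by $S_i\setminus S_{i-1}$ are chosen orthogonal to all query vectors so far. The rest are chosen at the end, orthogonal to all queries and to the output.

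In the original coordinates, query $i$ is then supported on $S_{i-1}$, so its answer involves only columns already chosen. The output $x$ has $y=O^Tx$ supported on $S_N$.

(a) Let $\ell=\lfloor\sqrt\kappa/4\rfloor$ and $d=\lceil N/(2\ell)\rceil+1$. Take variables $y_{a,i}$, with $1\le a\le3\ell$ and $1\le i\le d$, and the convention $y_{a,0}=1$.

The entries of $\hat A_1y$ are $(3\ell/2)(y_{a+1,i}-y_{a,i})$, and $\hat b_1=0$. The entries of $\hat A_2y-\hat b_2$ are all the variables $y_{a,i}$, together with $\sqrt3\,\ell(y_{a,i}-y_{a,i-1})$ for $a\le\ell$ when $i$ is odd and for $a>2\ell$ when $i$ is even.

The positive eigenvalues of the Laplacian of a path with $3\ell$ vertices lie in $[4/(9\ell^2),4]$. Hence those of $\hat A_1^T\hat A_1$ lie in $[1,9\ell^2]$. The eigenvalues of $\hat A_2^T\hat A_2$ lie in $[1,7\ell^2]$. We may therefore take $m=1$ and $M=\kappa$.

On $\ker\hat A_1$ we have $y_{a,i}=z_i$ for all $a$, and

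$$\|\hat A_2y-\hat b_2\|^2=3\ell\sum_{i=1}^d\big(z_i^2+\ell^2(z_i-z_{i-1})^2\big),\qquad z_0=1 .$$

The minimizer $\hat y$ is given by

$$z_i=\frac{\cosh((d+\frac12-i)t)}{\cosh((d+\frac12)t)},\qquad2(\cosh t-1)=\ell^{-2}.$$

Here $0<t\le1/\ell$, so $z_d\ge e^{-d/\ell}$. Let $\rho=\|\hat A_2\hat y-\hat b_2\|$ and $R=\|\hat b_2\|=\sqrt3\,\ell^{3/2}$. Then $\|\hat y\|\le\rho\le R$. The problem with

$$\psi(x)=\max\{\|A_1x\|,\ \|A_2x-b_2\|-\rho\}$$

has $\hat\psi=0$ and satisfies (12) with $\Theta=5\ell R$.

Let $\varepsilon=\psi(x)$. We may assume $\varepsilon\le R$, since otherwise the claim is immediate. The projection $y^\circ$ of $y$ onto $\ker\hat A_1$ satisfies $\|y-y^\circ\|\le\varepsilon$ and $\|\hat A_2y^\circ-\hat b_2\|\le\rho+4\ell\varepsilon$. By Pythagoras' theorem, $\|y^\circ-\hat y\|^2\le8\rho\ell\varepsilon+16\ell^2\varepsilon^2$. Hence $\|y-\hat y\|^2\le50\ell^2R\varepsilon$.

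To pass from one value of $i$ to the next, a path in the graph must cross the middle third of the indices $a$, which takes more than $2\ell$ edges. Thus $y_{a,d}=0$ for all $a$, and

$$50\ell^2R\varepsilon\ge3\ell e^{-2d/\ell}\ge3\ell e^{-4-N/\ell^2}.$$

This gives $\varepsilon/\Theta\ge e^{-4-N/\ell^2}/(250\ell^5)$. Now use $\sqrt\kappa/8\le\ell\le\sqrt\kappa/4$.

(b) Let $d=N+1$, $\hat Ay=\frac12(y_1,y_2-y_1,\dots,y_d-y_{d-1})$ and $\hat b=\frac12(1,0,\dots,0)$. The embedding gives a $2d\times2d$ matrix $A$, with $\|A\|\le1$, and a vector $b$. On $\mathbb R^{2d}\times\mathbb R^{2d}$, consider

$$\psi(x,x')=\max\big\{\|(2I+A)x-2x'-b\|,\ \pm(x_i-x_i')\ (i=1,\dots,2d)\big\}.$$

Here $p=4d+1$. The only nonzero matrix is $[2I+A,\,-2I]$. Its squared singular values lie in $[5,13]$, and a product with it can be simulated by one product with $A$.

The vector of ones solves $\hat Ay=\hat b$. Thus, with $R=\sqrt{2d}$, we have $\hat\psi=0$ and may take $\Theta=4R$.

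The output has $y_d=0$, so the entries of $\hat Ay-\hat b$ sum to $-1/2$. Consequently,

$$\frac1{2\sqrt d}\le\|Ax-b\|\le(1+2\sqrt{2d})\,\psi(x,x')\le3\sqrt{2d}\,\psi(x,x').$$

Hence $\psi(x,x')\ge\Theta/(48d^{3/2})\ge\Theta/(6p^{3/2})$. ∎
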